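\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{F}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Spectral Convergence of Finite Order Approximations of Stationary Time Series}

\vspace{0.8cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\begin{abstract}
A stationary time series is commonly replaced by an autoregressive (AR) or moving average (MA) approximation of finite order. Datta Gupta, Mazumdar and Glynn proved that when the covariance is summable and the spectral density is positive, the spectral density of the AR approximation converges at the origin. When the Wold coefficients are also summable, they obtained convergence in $L_2$ for both approximations. Their argument rests on Baxter's inequality and on the summability of the AR coefficients. We give a short proof that assumes neither and uses no spectral factorization. The Yule--Walker equations are solved by a geometric series, whose terms are bounded by Parseval's identity and the Cauchy--Schwarz inequality. The proof gives uniform convergence over all frequencies, and yields Baxter's inequality at every order with an explicit constant.
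\end{abstract}
\vspace{0.3cm}

\noindent{\bf Keywords:} Stationary time series, linear prediction, spectral density, Yule--Walker equations, Baxter's inequality, Neumann series

\vspace{0.3cm}
\noindent{\bf Short-title:} A short proof of spectral convergence

\section{Introduction}

A linear predictor used in practice can draw on only finitely many past values of a time series. One would like its spectral density to approach that of the ideal predictor as the number $p$ of these values grows. Convergence of the predictors in quadratic mean is automatic, but it does not control the spectral density at any single frequency. The origin is of particular interest, since the value there is the Time Average Variance Constant (TAVC), which governs the error of a sample mean. Datta Gupta, Mazumdar and Glynn (\cite{DMG}) established convergence at the origin, and in $L_2$, under summability and positivity conditions. This paper gives a simpler proof of their results.

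The difficulty is to show that the predictor coefficients converge in $\ell_1$. In \cite{DMG} this is deduced from two quoted theorems: the summability of the infinite order coefficients, and Baxter's inequality (\cite{Baxter62,Baxter63}). The classical proof of these has two stages. The Wiener--L\'evy theorem first provides a factorization of the spectral density in which the factors and their reciprocals have summable coefficients. A finite Wiener--Hopf equation is then estimated for large $p$ (see \cite[Chapter 5]{Simon} and \cite[Appendix C]{SRY}). The Riemann--Hilbert method of Deift and \"Ostensson (\cite{DO}) also starts from the factorization. So does the series representation of Inoue and Kasahara (\cite{IK}), which was recently used in \cite{QML} to prove a uniform Baxter inequality. A different route is that of Gr\"ochenig, Rzeszotnik and Strohmer (\cite{GRS}), who treat finite sections of positive matrices by invoking Wiener lemmas for algebras of infinite matrices. Such lemmas, and the related stability theorems, need Banach algebra methods or cut-off and commutator estimates of their own (\cite{GKW,Sjostrand,Sun}).

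The proof below replaces these tools by one estimate, Lemma \ref{key}, whose ingredients are old. Splitting a Fourier series into a polynomial and a small tail, and then estimating powers, is the idea of Newman's proof of Wiener's $1/f$ theorem (\cite{Newman}). Comparing the $\ell_1$ and $\ell_2$ norms of a convolution power through the size of its support is familiar from the work of Hulanicki (\cite{Hulanicki}). Inverses of positive banded matrices were studied through polynomial approximation by Demko, Moss and Smith (\cite{DMS}), and through the Neumann series by Bickel and Lindner (\cite[Lemma 2.1]{BL}). Our observation is that these devices apply directly to the Yule--Walker equations once the tail of the covariance is cut into single terms. Each such term moves a support without widening it, and the resulting bound is unaffected by truncations between the factors. All orders, finite and infinite, are therefore covered at once, with about the effort needed for Wiener's theorem alone.

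Propositions \ref{MA}, \ref{origin} and \ref{L2} contain the three propositions with the same numbers in the 2011 version of \cite{DMG}, under the same hypotheses. In each case the convergence obtained is uniform in the frequency. This stronger conclusion can also be drawn from Baxter's theorem; the contribution here is the proof.

\section{Preliminaries}

Let $\{X_n\}_{n\in\Z}$ be a real, zero-mean, regular, wide sense stationary (WSS) process with covariance $R_k=\mean[X_{n+k}X_n]$. For $p\in\N\cup\{\infty\}$, let $H_{n-1}^p$ be the closed linear span of the variables $X_{n-k}$ with $1\le k\le p$. The \emph{AR approximation} $\overline{X}_{n,p}$ is the orthogonal projection of $X_n$ on $H_{n-1}^p$, and we write $\overline{X}_n=\overline{X}_{n,\infty}$. The innovations $\nu_n=X_n-\overline{X}_n$ are uncorrelated, and we scale the process so that they have variance one. The Wold decomposition and the \emph{MA approximation} of order $p$ are
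\[
X_n=\sum_{k=0}^\infty a_k\nu_{n-k},\qquad \hat{X}_{n,p}=\sum_{k=0}^p a_k\nu_{n-k}.
\]

All sequences are real and indexed by $\Z$, one-sided sequences being extended by zero. We denote convolution by $*$, the $\ell_1$ and $\ell_2$ norms by $\|\cdot\|_1$ and $\|\cdot\|_2$, and the unit sequence at $j$ by $\delta_j$. For $h\in\ell_1$ put
\[
\tilde h(\lambda)=\sum_{k\in\Z}h_ke^{-2\pi i\lambda k}.
\]
This function is continuous with period one, and its supremum norm satisfies $\|\tilde h\|_\infty\le\|h\|_1$. If a WSS process $\{Y_n\}$ has covariance $R^Y\in\ell_1$, its spectral density $S_Y$ is the transform of $R^Y$. Two elementary facts will be used.

\begin{fact}\label{conv}
For $h,x\in\ell_1$ we have $\|h*x\|_1\le\|h\|_1\|x\|_1$ and, by Parseval's identity, $\|h*x\|_2\le\|\tilde h\|_\infty\|x\|_2$.
\end{fact}

\begin{fact}\label{filter}
Let $R^Y,h\in\ell_1$. Then $Z_n=\sum_jh_jY_{n-j}$ converges in quadratic mean, and taking expectations term by term gives
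\[
\mean[Z_nY_{n-k}]=(R^Y*h)_k,\qquad R^Z_k=\sum_{i,j}h_ih_jR^Y_{k-i+j}.
\]
In particular $R^Z\in\ell_1$ and $S_Z=|\tilde h|^2S_Y$.
\end{fact}

If $Z$ and $Z'$ are obtained from $Y$ in this way with coefficients $h$ and $h'$, factoring the difference of squares gives
\begin{equation}\label{compare}
\|S_Z-S_{Z'}\|_\infty\le\|S_Y\|_\infty\,\bigl(\|h\|_1+\|h'\|_1\bigr)\,\|h-h'\|_1 .
\end{equation}

\section{Moving average approximations}

Here the coefficients of the approximation are simply truncated, and no positivity is needed.

\begin{prop}\label{MA}
If $\sum_k|a_k|<\infty$, then $S_{\hat X_p}\to S_X$ uniformly, and hence in $L_2\left(-\frac12,\frac12\right]$, as $p\to\infty$.
\end{prop}

\begin{proof}
Take $Y=\nu$ in (\ref{compare}). Since $S_\nu=1$,
\[
\|S_{\hat X_p}-S_X\|_\infty\le2\|a\|_1\sum_{k>p}|a_k|\longrightarrow0.\qedhere
\]
\end{proof}

\section{Autoregressive approximations}

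The coefficients of the AR approximation all change with $p$. We control them under the condition
\begin{equation}\label{hyp}
\sum_{k\in\Z}|R_k|<\infty\qquad\mbox{and}\qquad S_X(\lambda)>0\quad\mbox{for }\lambda\in\left(-\tfrac12,\tfrac12\right].
\end{equation}
Being continuous and periodic, $S_X$ then has a minimum $\varepsilon>0$ and a maximum $M$. For $p\in\N\cup\{\infty\}$, let $P_p$ be the operator that keeps the entries of a sequence with indices $1\le k\le p$ and sets the others to zero. Define
\[
g=\delta_0-\frac{R}{M},\qquad T_px=P_p(g*x).
\]
Then $T_p$ is a bounded operator on $\ell_1$, and $\tilde g=1-S_X/M$ satisfies $\|\tilde g\|_\infty=1-\varepsilon/M$. Fix an integer $m\ge0$ with $\sum_{|k|>m}|R_k|\le\varepsilon/4$, and put
\[
\theta=1-\frac{\varepsilon}{2M},\qquad K=\sum_{r=0}^\infty\sqrt{2mr+1}\;\theta^r<\infty .
\]
None of these constants depends on $p$.

\subsection{Convergence at the Origin}

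The first lemma holds all the analysis.

\begin{lem}\label{key}
Assume (\ref{hyp}). For every $p\in\N\cup\{\infty\}$, the operator $I-T_p$ is invertible on $\ell_1$ and its inverse has norm at most $K$.
\end{lem}

\begin{proof}
Write $g$ as a sum of \emph{pieces} $u$: the central block $\sum_{|k|\le m}g_k\delta_k$, and the single terms $g_k\delta_k$ with $|k|>m$. Let $\tau=\sum_{|k|>m}|g_k|$, so that $\tau\le\varepsilon/(4M)$. The central block has $\|\tilde u\|_\infty\le\|\tilde g\|_\infty+\tau$, and a single term has $\|\tilde u\|_\infty=|g_k|$. Hence
\begin{equation}\label{pieces}
\sum_u\|\tilde u\|_\infty\le\|\tilde g\|_\infty+2\tau\le\theta .
\end{equation}
For $r\ge1$ and $j\in\Z$, expand each occurrence of $g$ in $T_p^r\delta_j$:
\[
T_p^r\delta_j=\sum_{u_1,\dots,u_r}P_p\bigl(u_r*\cdots P_p(u_2*P_p(u_1*\delta_j))\cdots\bigr).
\]
The sum converges absolutely in $\ell_1$, because $\sum_u\|u\|_1=\|g\|_1<\infty$.

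Let $v$ be one term of this sum. Convolution with a piece $u$ increases the diameter of a support by at most $2m$, and by F\ref{conv} it multiplies the $\ell_2$ norm by at most $\|\tilde u\|_\infty$. The operator $P_p$ increases neither quantity. Thus $v$ has at most $2mr+1$ non-zero entries, and the Cauchy--Schwarz inequality gives
\[
\|v\|_1\le\sqrt{2mr+1}\;\|v\|_2\le\sqrt{2mr+1}\;\|\tilde u_1\|_\infty\cdots\|\tilde u_r\|_\infty .
\]
Summing over $u_1,\dots,u_r$ and using (\ref{pieces}), we obtain
\[
\|T_p^r\delta_j\|_1\le\sqrt{2mr+1}\;\theta^r .
\]
As this holds for every $j$, the right hand side bounds the norm of $T_p^r$ on $\ell_1$. The series $\sum_{r\ge0}T_p^r$ therefore converges in norm, inverts $I-T_p$, and has norm at most $K$.
\end{proof}

Applying this inverse to $\delta_0$ produces the predictors of all orders.

\begin{lem}\label{coef}
Assume (\ref{hyp}). For every $p\in\N\cup\{\infty\}$ there is a sequence $b^{(p)}=\{b_{k,p}\}$, supported on $1\le k\le p$, such that
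\[
\overline{X}_{n,p}=\sum_{k=1}^pb_{k,p}X_{n-k}\qquad\mbox{and}\qquad\|b^{(p)}\|_1\le K.
\]
Moreover, with $b=b^{(\infty)}$, for every finite $p$,
\begin{equation}\label{baxter}
\|b-b^{(p)}\|_1\le K\sum_{k>p}|b_k| .
\end{equation}
\end{lem}

\begin{proof}
Define $\phi^{(p)}=(I-T_p)^{-1}\delta_0$ and $b^{(p)}=\delta_0-\phi^{(p)}$. Then
\begin{equation}\label{fixed}
\phi^{(p)}=\delta_0+P_p(g*\phi^{(p)}),
\end{equation}
so $b^{(p)}$ is supported on $1\le k\le p$, and $\|b^{(p)}\|_1\le\|\phi^{(p)}\|_1\le K$. Applying $P_p$ to (\ref{fixed}) and substituting $g=\delta_0-R/M$ gives the Yule--Walker equations
\[
P_p(R*\phi^{(p)})=0 .
\]
By F\ref{filter}, they say that $X_n-\sum_kb_{k,p}X_{n-k}$ is orthogonal to $H_{n-1}^p$. The sum $\sum_kb_{k,p}X_{n-k}$ lies in $H_{n-1}^p$, and so it equals $\overline{X}_{n,p}$.

Now let $p$ be finite. Applying $P_p$ to equation (\ref{fixed}) of infinite order gives $T_p\phi^{(\infty)}=P_p\phi^{(\infty)}=-P_pb$. Since $b-b^{(p)}=\phi^{(p)}-\phi^{(\infty)}$,
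\[
(I-T_p)(b-b^{(p)})=\delta_0-\phi^{(\infty)}+T_p\phi^{(\infty)}=b-P_pb ,
\]
and (\ref{baxter}) follows from Lemma \ref{key}.
\end{proof}

\begin{prop}\label{origin}
Suppose that $\sum_k|R_k|<\infty$ and that $S_X>0$ on $\left(-\frac12,\frac12\right]$. Then $S_{\overline{X}_p}\to S_{\overline{X}}$ uniformly as $p\to\infty$. In particular, $S_{\overline{X}_p}(0)\to S_{\overline{X}}(0)$.
\end{prop}

\begin{proof}
Take $Y=X$, $h=b^{(p)}$ and $h'=b$ in (\ref{compare}). By Lemma \ref{coef},
\[
\|S_{\overline{X}_p}-S_{\overline{X}}\|_\infty\le2MK^2\sum_{k>p}|b_k| ,
\]
and this tends to zero because $b\in\ell_1$.
\end{proof}

\begin{rem}
The predictor coefficients are unique, since $\mean[(\sum_kx_kX_{n-k})^2]\ge\varepsilon\|x\|_2^2$. Thus (\ref{baxter}) is the unweighted form of Baxter's inequality, here valid for every $p\ge1$. From $2mr+1\le(2m+1)(r+1)$ and the Cauchy--Schwarz inequality,
\[
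K\le\sqrt{2m+1}\,\Bigl(\sum_{r\ge0}\theta^r\Bigr)^{1/2}\Bigl(\sum_{r\ge0}(r+1)\theta^r\Bigr)^{1/2}
=\sqrt{2m+1}\,\Bigl(\frac{2M}{\varepsilon}\Bigr)^{3/2}.
\]
\end{rem}

\begin{rem}
The spectral density of $\{X_n\}$ itself is recovered from the AR models. Let $\sigma_p^2$ be the variance of $X_n-\overline{X}_{n,p}$. By F\ref{filter}, $|\tilde\phi^{(\infty)}|^2S_X=S_\nu=1$, so $|\tilde\phi^{(\infty)}|^2\ge1/M$. By (\ref{baxter}), $\tilde\phi^{(p)}\to\tilde\phi^{(\infty)}$ uniformly. Hence $\sigma_p^2=\int_{-1/2}^{1/2}|\tilde\phi^{(p)}|^2S_X\,d\lambda\to1$, and $\sigma_p^2/|\tilde\phi^{(p)}|^2\to S_X$ uniformly. At the origin this gives the TAVC:
\[
\lim_{p\to\infty}\frac{\sigma_p^2}{\left(1-\sum_{k=1}^pb_{k,p}\right)^2}=S_X(0).
\]
\end{rem}

\subsection{Convergence in $L_2$}

No further estimate is required.

\begin{prop}\label{L2}
Suppose that $\sum_k|a_k|<\infty$ and that $S_X>0$ on $\left(-\frac12,\frac12\right]$. Then $S_{\overline{X}_p}\to S_{\overline{X}}$ in $L_2\left(-\frac12,\frac12\right]$ as $p\to\infty$.
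\end{prop}

\begin{proof}
By F\ref{filter} with $Y=\nu$ and $h=a$, the covariance $R$ is in $\ell_1$. Proposition \ref{origin} gives uniform convergence, and on an interval of length one the $L_2$ norm is at most the supremum norm.
\end{proof}

\begin{rem}
The hypotheses of Propositions \ref{origin} and \ref{L2} are equivalent, a fact usually derived from the Wiener--L\'evy theorem. One implication was just used. For the other, assume (\ref{hyp}). Then F\ref{filter} gives $a_k=\mean[\nu_nX_{n+k}]=(R*\phi^{(\infty)})_{-k}$ for $k\ge0$, so that $\|a\|_1\le K\|R\|_1$.
\end{rem}

\section{Conclusion}

For a WSS process with summable covariance and positive spectral density, the spectral densities of the AR and MA approximations converge uniformly, and therefore both at the origin and in $L_2$. For the MA approximation, summability of the Wold coefficients alone is enough.

The AR case reduces to a bound on one geometric series, uniform in the order. The two theorems quoted in the original proof, summability of the AR coefficients and Baxter's inequality in the unweighted form needed there, follow from that bound in a few lines.

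\end{document}
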